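# HILBERT COORDINATES FOR THE WASSERSTEIN GEOMETRY OF LOCATION-SCALE MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dimension three and above, quadratic Wasserstein space is snowflake-universal, so it has no bi-Lipschitz Hilbert coordinates, even over a ball. We ask whether this obstruction survives among the distributions that a location-scale mixture can output. For Gaussian kernels it does not. With bounded locations and arbitrarily many components, the squared Wasserstein distance lies between an explicit integral of Jeffreys divergences and a dimension-free multiple of that integral, even when the scale matrices differ. This gives a separation certificate that never refuses, and an explicit Hilbert embedding with dimension-free distortion. Laplace mixtures also embed in every fixed dimension, through square roots of their heat-smoothed densities. However, every embedding of them has distortion at least of order $\sqrt d$. As the dimension grows, they contain almost undistorted copies of all finite subsets of Wasserstein space, however small the ball of locations. Finally, the coordinates must be nonlinear: apart from the one-dimensional Laplace case, no norm on mixing measures is equivalent to the output distance.

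## 1 INTRODUCTION

Pham (2026) analyses a conditional model $c\mapsto\mu_c$ under the hypothesis

$$a\,d_{\mathcal C}(c,c')-b\le W_2(\mu_c,\mu_{c'})\le A\,d_{\mathcal C}(c,c')+B. \tag{1}$$

Anonymous (2027) gives a procedure for certifying the lower bound when the outputs are location-scale mixtures. It is linear when the first two moments separate the outputs. When those moments agree, it returns a sixth power of the latent distance for a fixed Laplace kernel. It refuses for Gaussian kernels, and it may refuse when the scales differ. That paper cites the snowflake universality of Wasserstein space (Andoni et al., 2018) as the reason a bi-Lipschitz statement needs structural assumptions.

We ask whether the mixture structure is already enough: *does the space of mixture outputs inherit this universality, or is it bi-Lipschitz to a subset of Hilbert space?* Explicit coordinates of the latter kind would give a *complete* certificate, meaning one within a constant factor of $W_2$ for every pair.

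Choose units in which the lower bound on the scale eigenvalues is one. Let $B_r$ be the closed ball of radius $r>0$. Write $\gamma_\Sigma$ for the centred Gaussian density, $\gamma_t=\gamma_{tI}$ and $\gamma=\gamma_1$. The Laplace density is $f_\Sigma=\int_0^\infty e^{-t}\gamma_{t\Sigma}\,dt$. We study the following families under $W_2$:

$$\mathcal G_d(r,\kappa)=\{P*\gamma_\Sigma\},\qquad \mathcal L_d(r,\kappa)=\{P*f_\Sigma\},\qquad P\in\mathcal P(B_r),\quad I\preceq\Sigma\preceq\kappa I.$$

**Contributions.**

- A certificate $\mathcal J$ for Gaussian kernels satisfying $\mathcal J\le W_2^2\le\kappa e^{r^2}\mathcal J$ in every dimension, and the resulting Hilbert coordinates (Theorems 1 and 2).
- Explicit bi-Lipschitz Hilbert coordinates for Laplace kernels in every dimension, with no slack for scale drift (Theorem 3).
- A separation between the kernels: the Laplace distortion is at least $c\sqrt d$, and universality returns as $d\to\infty$ (Theorems 4 and 5).
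- A proof that no maximum mean discrepancy can replace these coordinates, except for the one-dimensional Laplace kernel (Proposition 2).

## 2 RELATED WORK AND BACKGROUND

**Embedding Wasserstein space.** Andoni et al. (2018) embed the square root of every finite metric in $\mathcal P_2(\mathbb R^3)$ with distortion arbitrarily close to one. This is what we call snowflake universality. Applied to expanders, it excludes bi-Lipschitz Hilbert embeddings, and by scaling it holds for $\mathcal P(B_r)$ when $d\ge3$. Letrouit & Mérigot (2026) obtain bi-Hölder embeddings under moment bounds. For densities bounded above and below, $W_2$ is equivalent to the $\dot H^{-1}$ norm (Peyre, 2018). Niles-Weed & Berthet (2022) show that norm comparisons fail for general densities. Our densities have no positive lower bound, and Laplace densities are unbounded for $d\ge2$.

**Smoothed Wasserstein distances.** Nietert et al. (2021) bound the Gaussian-smoothed $W_2$ above by a maximum mean discrepancy, and below by a different one. Chen & Niles-Weed (2020) relate it to divergences for a fixed pair as the noise tends to infinity. Entropy inequalities bound it above by a relative entropy (Chen et al., 2021), and below by a relative entropy after further smoothing (Bobkov et al., 2001). Theorem 1 puts a single quantity on both sides, uniformly over pairs.

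**Linearised transport.** Gwóźdź (2026) proves a dimension-free Lipschitz bound for Brenier maps onto log-Lipschitz perturbations of the Gaussian. Together with Caffarelli's contraction theorem and the stability argument of Manole et al. (2024), this indicates another route to a dimension-free embedding of $\mathcal G_d(r,1)$. We therefore do not claim bare existence in that fixed-kernel case. Those coordinates require solving transport problems, and the log-Lipschitz hypothesis covers neither varying scales nor Laplace kernels.

**Borrowed techniques.** We differentiate $W_2$ along a Fokker–Planck flow as in Bolley et al. (2012). The Lipschitz estimate for that flow is due to Kim & Milman (2012) and Mikulincer & Shenfeld (2023). Lemma 1 is an auxiliary variant of the entropy–Hellinger comparison of Jia et al. (2023). Maximal functions give transport lower bounds in Ambrosio et al. (2019). The code quotients in Theorem 4 come from Khot & Naor (2006). The inversion identity $T_\Sigma(P*f_\Sigma)=P$, with $T_\Sigma=\mathrm{Id}-\frac12\Sigma:\nabla^2$, is used as in Bariletto et al. (2026), who also show that the Laplace scale is linearly identifiable in $L^1$.

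**Notation.** Two mixtures $\mu,\mu'$ have densities $p,p'$, and we put $g=p-p'$ and $\Delta=\Sigma'-\Sigma$. Set

$$J(\mu,\mu')=\int(p-p')\log\frac p{p'},\qquad h^2(\mu,\mu')=\int(\sqrt p-\sqrt{p'})^2,\qquad \Lambda=\kappa e^{r^2}.$$

We write $H_t$ for convolution with $\gamma_t$ and $\mathcal M$ for the Hardy–Littlewood maximal operator. The Euclidean distortion $c_2$ of a metric space is the infimum of $\mathrm{Lip}(F)\,\mathrm{Lip}(F^{-1})$ over injections $F$ into Hilbert space. For a weight $w$, define

$$\|g\|_{-1,w}=\sup\Big\{\int ug:\ u\in C_c^\infty,\ \int|\nabla u|^2w\le1\Big\}.$$

When this is finite, Riesz representation gives $g=-\operatorname{div}F$ with $\int|F|^2/w=\|g\|_{-1,w}^2$.

**Standard facts.**

**(F1)** If a weakly continuous curve of probability densities solves $\partial_\tau\rho_\tau+\operatorname{div}F_\tau=0$, then $W_2(\rho_0,\rho_1)\le\int_0^1(\int|F_\tau|^2/\rho_\tau)^{1/2}d\tau$ (Ambrosio et al., 2008, Theorem 8.3.1). Linear interpolation satisfies $\rho_\tau\ge\min(\tau,1-\tau)(p+p')$, so

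$$W_2^2(\mu,\mu')\le8\,\|g\|_{-1,p+p'}^2. \tag{2}$$

**(F2)** For smooth $u$, $|u(x)-u(y)|\le C_d|x-y|\,(\mathcal M|\nabla u|(x)+\mathcal M|\nabla u|(y))$ (Hajłasz, 1996).

**(F3)** Suppose $\mathcal M\omega\le C_0\omega$, and let $\sigma$ be $\omega$ or $1/\omega$. Then $\sigma$ is a Muckenhoupt $A_2$ weight. With constants depending only on $d$ and $C_0$:

- $\mathcal M$ is bounded on $L^2(\sigma)$ (Muckenhoupt, 1972).
- On a ball $B$, $\int_B|u-u_B|^2\sigma\le C\operatorname{diam}(B)^2\int_B|\nabla u|^2\sigma$, where $u_B$ is the $\sigma$-mean (Fabes et al., 1982).
- For $F\in L^2(\sigma)$,

$$\int_0^\infty\!\!\int|\nabla H_tF|^2\,H_t\sigma\,dx\,dt\le C\int|F|^2\sigma. \tag{3}$$

To obtain (3), use doubling to bound $H_t\sigma(x)$ by a constant times the average of $\sigma$ on $B(x,\sqrt t)$. By Fubini, what remains is the $A_2$ bound for the Lusin area function (Wilson, 2007; Lerner, 2011).

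## 3 METHOD

### 3.1 A COMPLETE CERTIFICATE FOR GAUSSIAN KERNELS

For $X\sim\mu$ and an independent standard Gaussian $Z$, let $\mu_s$ be the law of $\sqrt sX+\sqrt{1-s}Z$, with density $p_s$. This is the Gaussian mixture with locations $\sqrt s\,\theta$, $\theta\sim P$, and scale $\Sigma_s=I+s(\Sigma-I)$. Define

$$\mathcal J(\mu,\mu')=\int_0^1J(\mu_s,\mu_s')\,\frac{ds}s.$$

**Theorem 1 (Two-sided Jeffreys certificate).** *For every $d$ and all $\mu,\mu'\in\mathcal G_d(r,\kappa)$,*

$$\mathcal J(\mu,\mu')\le W_2^2(\mu,\mu')\le\kappa e^{r^2}\,\mathcal J(\mu,\mu').$$

*The first inequality also holds for $\mu=\nu*\gamma$ and $\mu'=\nu'*\gamma$ with arbitrary $\nu,\nu'\in\mathcal P_2(\mathbb R^d)$.*

*Proof.* **(i)** Put $\phi_s=\log(p_s/\gamma)$. In terms of the posterior law of $\theta$ given $x$,

$$\nabla^2\phi_s=I-\Sigma_s^{-1}+s\,\Sigma_s^{-1}\operatorname{Cov}(\theta\mid x)\,\Sigma_s^{-1}.$$

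Therefore

$$0\preceq\nabla^2\phi_s\preceq k(s)I,\qquad k(s)=\frac{s(\kappa-1)}{1+s(\kappa-1)}+sr^2,\qquad\int_0^1k(s)\frac{ds}s=\log\Lambda. \tag{4}$$

**(ii)** The Ornstein–Uhlenbeck equation reads $\partial_sp_s+\operatorname{div}(p_sv_s)=0$ with $v_s=\nabla\phi_s/(2s)$. We have $\mathrm{Lip}(v_s)\le k(s)/(2s)$ and $|v_s(0)|\le r/(2\sqrt s)$. Both bounds are integrable on $(0,1)$, so the flow of $v_s$ exists on $[0,1]$ and transports the measures $\mu_s$ (Ambrosio et al., 2008, Proposition 8.1.8).

Hence $D(s)=W_2^2(\mu_s,\mu_s')$ is locally Lipschitz on $(0,1]$. Fix $s<1$ at which it is differentiable, and an optimal coupling $\pi$ at time $s$. Pushing $\pi$ by the two flows gives a differentiable upper bound for $D$ that touches it at $s$. The derivatives agree there, so

$$s\dot D(s)=\int(x-y)\cdot\big(\nabla\phi_s(x)-\nabla\phi_s'(y)\big)\,d\pi.$$

**(iii)** By Taylor's formula and (4), the integrand equals

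$$\phi_s(x)-\phi_s(y)+\phi_s'(y)-\phi_s'(x)+\mathcal R(x,y),\qquad0\le\mathcal R\le k(s)|x-y|^2.$$

The first four terms integrate to $\int(\phi_s-\phi_s')\,d(\mu_s-\mu_s')=J(\mu_s,\mu_s')$. Thus

$$J(\mu_s,\mu_s')\le s\dot D(s)\le J(\mu_s,\mu_s')+k(s)D(s).$$

Using the same $Z$ for both laws gives $D(s)\le sD(1)$, so $D(0+)=0$. Integration proves the lower bound. Grönwall's inequality and (4) prove the upper bound.

For the last assertion, approximate $\nu,\nu'$ in $W_2$ by compactly supported laws. The smoothed densities converge pointwise, and Fatou's lemma applies. □

Replacing $J$ by $h^2$ turns the certificate into a squared Hilbert distance. Write $\mathsf M_\mu=\int xx^\top d\mu$.

**Theorem 2 (Dimension-free Gaussian coordinates).** *The map*

$$\Phi(\mu)=\Big(\sqrt{p_s(x)}-\sqrt{\gamma(x)},\ \frac{\mathsf M_\mu}{2\sqrt\Lambda}\Big)\in L^2\Big((0,1)\times\mathbb R^d,\frac{ds}s\,dx\Big)\oplus\mathbb R^{d\times d}$$

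*satisfies $c\Lambda^{-3/2}W_2(\mu,\mu')\le\|\Phi(\mu)-\Phi(\mu')\|\le2W_2(\mu,\mu')$ on $\mathcal G_d(r,\kappa)$, where $c>0$ is absolute.*

The certificate $\mathcal J$ can be estimated from density evaluations alone.

**Proposition 1 (Evaluation).** *Draw $s$ uniformly from $(0,1)$, then $X\sim(\mu_s+\mu_s')/2$. Put $L=\log(p_s/p_s')(X)$ and $Y=2s^{-1}L\tanh(L/2)$. Then $\mathbb EY=\mathcal J$ and $\mathbb EY^2\le C(1+\Lambda K)^4$, where $K=8\kappa\|\Delta\|_F^2+54r^2$ and $C$ is absolute.*

Both results are proved in Section A. For bounded $\|\Delta\|_F$, an average of $n$ samples thus has error $O(n^{-1/2})$ uniformly in $d$.

### 3.2 COORDINATES FOR LAPLACE KERNELS

**Theorem 3 (Laplace coordinates).** *The map*

$$\Psi(\mu)(t,x)=\sqrt{1+H_tp(x)}-\sqrt{1+H_tf_I(x)}$$

*takes $\mathcal L_d(r,\kappa)$ into $L^2((0,\infty)\times\mathbb R^d,dt\,dx)$. There are positive finite constants such that*

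$$c(d,r,\kappa)\,W_2(\mu,\mu')\le\|\Psi(\mu)-\Psi(\mu')\|\le C(d,\kappa)\,W_2(\mu,\mu').$$

*Proof idea.* The Hessian bound (4) is no longer available. Instead, the Laplace kernel is a resolvent, which makes $\omega=2+p+p'$ a Muckenhoupt weight uniformly in the mixing laws. We show that both distances are comparable to $\|g\|_{-1,\omega}$. The constant in $\omega$ ignores the exponential tails. We recover them from the equation $T_\Sigma p=0$ outside $B_r$. Section B has the full proof.

### 3.3 OBSTRUCTIONS

For any embedding, the dependence on $d$ in Theorem 3 is unavoidable, and so is some dependence on $r$ in Theorem 2.

**Theorem 4 (Distortion lower bounds).** *There is an absolute $c>0$ such that, for all $d$ and $r>0$,*

$$c_2(\mathcal L_d(r,1))\ge c\sqrt d,\qquad c_2(\mathcal G_d(r,1))\ge c\min(r,\sqrt d).$$

**Theorem 5 (Universality in high dimension).** *Fix $r,\eta>0$. Every finite subset of $(\mathcal P_2(\mathbb R^k),W_2)$ embeds in $\mathcal L_d(r,1)$ with distortion at most $1+\eta$ for all sufficiently large $d$.*

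*Proof idea.* In high dimension, the norm of a Laplace sample reveals its random variance. Components of very small variance therefore stay visible, and they retain the latent geometry. Both theorems are proved in Section C.

**Proposition 2 (No equivalent norm).** *Let $f=\gamma$ with $d\ge1$, or $f=f_I$ with $d\ge2$. No norm on signed measures of total mass zero satisfies $\|P-P'\|\asymp W_2(P*f,P'*f)$ on $\mathcal P(B_r)$. On $\mathcal L_1(r,\kappa)$, by contrast, $W_2$ is equivalent to the $L^2$ distance between distribution functions.*

The proof is in Section D.

### 3.4 THE THREE GEOMETRIES AT A GLANCE

| Family | Euclidean distortion | Snowflake-universal as $d$ varies? |
|---|---|---|
| Latent laws $\mathcal P(B_r)$, $d\ge3$ | $\infty$ | Yes (Andoni et al., 2018) |
| Gaussian outputs | Between $c\min(r,\sqrt d)$ and $C\Lambda^{3/2}$ | No |
| Laplace outputs | Finite, and at least $c\sqrt d$ | Yes, but in no fixed dimension |

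Normalise either embedding to be 1-Lipschitz, and let $\mathsf D$ be its distortion. Whenever the lower bound in (1) is true with constants $(a,b)$, the coordinates certify it with constants $(a/\mathsf D,b/\mathsf D)$.

## 4 EXAMPLES

**The constant one is attained.** For $N(m,I)$ and $N(m',I)$, we have $J(\mu_s,\mu_s')=s|m-m'|^2$, so $\mathcal J=W_2^2$. More generally, for $\kappa=1$ the ratio $W_2^2/\mathcal J$ tends to one as $r\to0$. The convergence is uniform over distinct pairs, however many moments they share.

**A refusal becomes a certificate.** The laws $N(0,2)$ and $\frac12N(-1,1)+\frac12N(1,1)$ have equal means and variances, so the procedure of Anonymous (2027) refuses. Theorem 1 gives $\mathcal J\le W_2^2\le2e\,\mathcal J$.

## 5 LIMITATIONS

The optimal distortions remain open. For Gaussian kernels in high dimension, our bounds are linear and exponential in $r$ and $r^2$ respectively. For Laplace kernels, the constant $c(d,r,\kappa)$ comes from a compactness argument, and we do not claim that $\sqrt d$ is the true growth rate. Proposition 1 controls additive error, so very close pairs may need many samples. We report no numerical experiments.

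## 6 CONCLUSION

Gaussian and Laplace mixtures with bounded parameters have explicit Hilbert coordinates that determine $W_2$ up to a constant. Their separation can therefore be certified linearly for every pair. The Gaussian constant is independent of dimension, whereas high-dimensional Laplace mixtures reproduce every finite configuration in Wasserstein space.

## A THE GAUSSIAN COORDINATES

By (4), the flow in the proof of Theorem 1 is a $\sqrt\Lambda$-Lipschitz map from $\gamma$ to $\mu$. Every $\mu\in\mathcal G_d(r,\kappa)$ therefore inherits the Gaussian inequalities

$$\operatorname{Ent}_\mu(F^2)\le2\Lambda\int|\nabla F|^2d\mu,\qquad\operatorname{Var}_\mu F\le\Lambda\int|\nabla F|^2d\mu. \tag{5}$$

**Lemma 1.** *With $K$ as in Proposition 1, $4h^2\le J\le19(1+\Lambda K)h^2$ on $\mathcal G_d(r,\kappa)$.*

*Proof.* Let $L=\log(p/p')$. Then $(p-p')L=L\coth(L/4)(\sqrt p-\sqrt{p'})^2$. The factor $L\coth(L/4)$ is always at least 4, and is at most 5 when $|L|\le1$. This proves the first inequality.

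Put $A=\Sigma'^{-1}-\Sigma^{-1}$, so that $\|A\|_{\rm op}\le1$ and $\|A\|_F\le\|\Delta\|_F$. The score formula $\nabla\log p=-\Sigma^{-1}(x-\mathbb E[\theta\mid x])$ gives $|\nabla L(x)-Ax|\le2r$. For $X=\theta+\Sigma^{1/2}Z$, it follows that

$$|\nabla L(X)|^2\le2|A\Sigma^{1/2}Z|^2+18r^2.$$

After a rotation of $Z$, this gives $|\nabla L(X)|^2/K\le\frac14\sum w_iZ_i^2+\frac13$ with $w_i\ge0$ and $\sum w_i\le1$. By convexity,

$$\int e^{|\nabla L|^2/K}d\mu\le\sqrt2\,e^{1/3}<2. \tag{6}$$

The same holds under $\mu'$. By Jensen's inequality, a set $S$ with $\mu(S)=m$ satisfies

$$\int_S|\nabla L|^2d\mu\le Km\log(2/m). \tag{7}$$

Taking $S=\mathbb R^d$, and applying (5) to $e^{-L/2}$ under $\mu$ and to $e^{L/2}$ under $\mu'$, gives $J\le\Lambda K$. This settles the case $h^2\ge1/14$.

Otherwise, put $m=\mu(L>1)$ and $m'=\mu'(L<-1)$. Then $m+m'\le(1-e^{-1/2})^{-2}h^2\le7h^2\le\frac12$. If $m>0$, let $F=(L-1)_+$. It vanishes off a set of mass $m$, so Jensen's inequality gives $\operatorname{Ent}_\mu(F^2)\ge\log(1/m)\int F^2d\mu$. Now (5) and (7) yield $\int F^2d\mu\le4\Lambda Km$. Hence

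$$\int_{L>1}(p-p')L\le m+\int F\,d\mu\le m(1+2\sqrt{\Lambda K})\le m(2+\Lambda K).$$

The set $\{L<-1\}$ is symmetric. Altogether $J\le5h^2+7(2+\Lambda K)h^2$. □

**Proof of Theorem 2.** By Theorem 1 and Lemma 1, the first coordinate is $\frac12$-Lipschitz. For an optimal coupling $(X,X')$,

$$\mathsf M_\mu-\mathsf M_{\mu'}=\mathbb E[(X-X')X^\top]+\mathbb E[X'(X-X')^\top].$$

Both moment matrices have operator norm at most $\kappa+r^2\le\Lambda$. By Cauchy–Schwarz, each term has Frobenius norm at most $\sqrt\Lambda\,W_2$. This proves the upper bound.

For the lower bound, first suppose $\|\Delta\|_F\le4r^2+1$. Then $K\le C\kappa(1+r^2)^2\le C\Lambda$. The pair $(\mu_s,\mu_s')$ lies in $\mathcal G_d(r,\kappa)$ and has scale difference $s\Delta$. Theorem 1 and Lemma 1 give

$$W_2^2\le C\Lambda^3\int_0^1h^2(\mu_s,\mu_s')\frac{ds}s.$$

If instead $\|\Delta\|_F>4r^2+1$, then $\|\mathsf M_\mu-\mathsf M_{\mu'}\|_F\ge\|\Delta\|_F-2r^2\ge\|\Delta\|_F/2$. The matrix square root is $\frac12$-Lipschitz in Frobenius norm on $\{\Sigma\succeq I\}$, so $W_2\le2r+\|\Delta\|_F/2\le\|\Delta\|_F$. The second coordinate then gives the bound. □

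**Proof of Proposition 1.** The mean follows from $\tanh(L/2)=(p_s-p_s')/(p_s+p_s')$.

At time $s$ the locations lie in $B_{\sqrt sr}$, so (6) holds with $sK$ in place of $K$. Under either $\mu_s$ or $\mu_s'$, we thus have $|\mathbb EL|\le s\Lambda K$ and $\mathbb E|\nabla L|^4\le2s^2K^2$. Let $\bar L=L-\mathbb EL$. Applying the Poincaré inequality in (5) to $\bar L$ and to $\bar L^2$ gives

$$\mathbb E\bar L^4\le(s\Lambda K)^2+4\sqrt2\,s\Lambda K\,(\mathbb E\bar L^4)^{1/2}.$$

Hence $\mathbb EL^4\le Cs^2(1+\Lambda K)^4$. The claim follows from $0\le Y\le L^2/s$. □

## B PROOF OF THEOREM 3

Put $w=p+p'$, $\omega=2+w$, $\|g\|_*=\|g\|_{-1,\omega}$, and

$$N^2=\int_0^\infty\!\!\int\frac{(H_tg)^2}{H_t\omega}\,dx\,dt.$$

Then $N^2/2\le\|\Psi(\mu)-\Psi(\mu')\|^2\le N^2$, so it suffices to prove $N\asymp W_2$. Taking $\mu'=f_I$ then also shows $\Psi(\mu)\in L^2$. Constants depend on $d,\kappa$ in Steps 1–3, and also on $r$ afterwards.

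**Step 1 (the weight).** For $t\le1$,

$$f_\Sigma*\gamma_{t\Sigma}=e^t\int_t^\infty e^{-s}\gamma_{s\Sigma}\,ds\le ef_\Sigma.$$

For $t\ge1$ we have $\gamma_{t\Sigma}\le1$. Thus $p*\gamma_{t\Sigma}\le1+ep$ for all $t$. The normalised indicator of $B_{\sqrt t}$ is at most $C\gamma_{t\Sigma}$, so $\mathcal Mp\le C(1+p)$. The same holds for $p'$. Hence $\mathcal M\omega\le C\omega$, and (F3) applies.

**Step 2 ($\|g\|_*\le CW_2$).** Integrate (F2) against an optimal coupling. By Cauchy–Schwarz and (F3),

$$\int ug\le CW_2\,\|\mathcal M|\nabla u|\|_{L^2(\omega)}\le CW_2\,\|\nabla u\|_{L^2(\omega)}.$$

**Step 3 ($N\asymp\|g\|_*$).** Write $g=-\operatorname{div}F$ with $\int|F|^2/\omega=\|g\|_*^2$. By truncation, this identity can be tested against Schwartz functions, so $H_tg=-\operatorname{div}H_tF$. Jensen's inequality gives $1/H_t\omega\le H_t(1/\omega)$. Applying (3) with $\sigma=1/\omega$ to the components of $F$ yields $N\le C\|g\|_*$.

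Conversely, let $u\in C_c^\infty$. The pairing $\int H_tu\,H_tg$ tends to $\int ug$ as $t\to0$, and to zero as $t\to\infty$. Therefore

$$\int ug=-\int_0^\infty\!\!\int(\operatorname{div}H_t\nabla u)\,H_tg\,dx\,dt.$$

By Cauchy–Schwarz and (3) with $\sigma=\omega$, this is at most $CN\|\nabla u\|_{L^2(\omega)}$.

**Step 4 (the scale).** We claim that

$$\|\Delta\|_F\le C\|g\|_*. \tag{8}$$

Let $A\ne0$ be symmetric, and suppose the distribution $A:\nabla^2p$ were supported in $B_r$. Its pairing with $e^{\xi\cdot x}$ would be continuous in $\xi\in\mathbb R^d$. For $\xi^\top\Sigma\xi<2$, integration by parts evaluates this pairing as

$$\frac{\xi^\top A\xi}{1-\xi^\top\Sigma\xi/2}\int e^{\xi\cdot\theta}\,dP(\theta).$$

Boundedness forces $\xi^\top A\xi=0$ on the ellipsoid $\xi^\top\Sigma\xi=2$, so $A=0$, a contradiction.

Hence some $\psi\in C_c^\infty(\mathbb R^d\setminus B_r)$ has $\int(A:\nabla^2\psi)p\ne0$. The triples $(P,\Sigma,A)$ with $\|A\|_F=1$ form a compact set, with the weak topology on $P$, and this integral is continuous on it. So there is a fixed finite family $(\psi_i)$ with $\max_i|\int(A:\nabla^2\psi_i)p|\ge c$ for all triples.

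Since $\int(T_\Sigma\psi_i)p=\int(T_{\Sigma'}\psi_i)p'=0$, we have

$$\int(T_{\Sigma'}\psi_i)\,g=-\tfrac12\int(\Delta:\nabla^2\psi_i)\,p.$$

The left side is at most $C\|g\|_*$ in absolute value. This proves (8).

**Step 5 (tail estimates).** We have $f_\Sigma(x)=(\det\Sigma)^{-1/2}q(|\Sigma^{-1/2}x|)$, where $q(z)=c_dz^{1-d/2}\mathcal K_{d/2-1}(\sqrt2z)$. The Bessel functions satisfy $(z^{-\nu}\mathcal K_\nu)'=-z^{-\nu}\mathcal K_{\nu+1}$ and $\mathcal K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$. Hence $|q^{(j)}|\le Cq$ on $[\kappa^{-1/2},\infty)$ for $j\le3$, and $\log q$ is Lipschitz there. For $|x|\ge1$ and $j\le3$, it follows that

$$|\nabla^jf_\Sigma|\le Cf_\Sigma,\qquad|f_\Sigma-f_{\Sigma'}|\le C\|\Delta\|_F\,|x|\,(f_\Sigma+f_{\Sigma'}). \tag{9}$$

For $|x|\ge r+2$, the function $\theta\mapsto\log f_\Sigma(x-\theta)$ is therefore $C$-Lipschitz on $B_{r+1}$. Averaging over the mixing laws gives

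$$f_\Sigma(x-\theta)+f_{\Sigma'}(x-\theta)\le Cw(x),\qquad|x|\ge r+2,\quad\theta\in B_{r+1}. \tag{10}$$

**Step 6 ($W_2\le C\|g\|_*$).** By (2), it suffices to bound $\int ug$ for $u\in C_c^\infty$ with $\int|\nabla u|^2w\le1$.

On $B=B_{r+3}$ we have $w\ge c$, so $\omega\le Cw$. Let $u_B$ be the $\omega$-mean of $u$ on $B$. Fix a smooth cutoff $\chi$ supported in $B$ and equal to one on $B_{r+2}$. Put

$$u_0=\chi(u-u_B),\qquad v=(1-\chi)(u-u_B).$$

The weighted Poincaré inequality gives $\int|\nabla u_0|^2\omega+\int|\nabla v|^2w\le C$. Since $\int g=0$,

$$\int ug\le C\|g\|_*+\int vg.$$

On the support of $v$, we have $p=\frac12\Sigma:\nabla^2p$ and, by (9), $|\nabla p|\le Cp$. The function $v$ is constant near infinity, so integration by parts gives

$$\int v^2p=-\int v\,\nabla v\cdot\Sigma\nabla p\le C\int|v||\nabla v|\,p.$$

Thus $\int v^2p\le C$, and likewise for $p'$. By Cauchy–Schwarz, $\int|v|(1+|x|)w\le C$.

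Let $\zeta=v*f_\Sigma$ and $\zeta'=v*f_{\Sigma'}$. By (9) and (10), on $B_{r+1}$ we have $|\nabla^j\zeta|\le C$ for $j\le3$, and $|\zeta-\zeta'|\le C\|\Delta\|_F$. Let $\tilde\zeta$ be $\zeta$ times a fixed cutoff supported in $B_{r+1}$ and equal to one on $B_r$. The inversion identity gives

$$\int vg=\int\zeta\,dP-\int\zeta'\,dP'=\int(T_\Sigma\tilde\zeta)\,g+\tfrac12\int(\Delta:\nabla^2\tilde\zeta)\,p'+\int(\zeta-\zeta')\,dP'.$$

The right side is at most $C(\|g\|_*+\|\Delta\|_F)$, and (8) completes the proof. □

## C LOWER BOUNDS AND UNIVERSALITY

### C.1 PROOF OF THEOREM 4

Distortion is at least one, so we may assume $d$ is large.

**Step 1 (the code).** The binary entropy of $1/10$ is less than $0.47$. The Gilbert–Varshamov bound therefore gives a subspace $\Gamma\subset\mathbb F_2^d$ with $|\Gamma|\le2^{d/2}$, all of whose nonzero dual words have weight at least $m=\lceil d/10\rceil$.

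Call $a,b\in\mathbb F_2^d$ *adjacent* if they differ in one coordinate. Call them *far* if $a-b$ has Hamming distance greater than $d/10$ from $\Gamma$. At most $2^{0.97d}$ differences are not far, so at least half of all pairs are far.

A $\Gamma$-invariant Hilbert-valued map $F$ has Fourier support in $\Gamma^\perp$. By Parseval's identity,

$$\mathbb E_{a,b}\|F(a)-F(b)\|^2=2\sum_{S\ne0}\|\hat F(S)\|^2\le\frac{20}d\sum_S|S|\,\|\hat F(S)\|^2=5\,\mathbb E_{a,i}\|F(a)-F(a+e_i)\|^2.$$

Suppose a $\Gamma$-invariant family of laws has $W_2^2\le\alpha$ on adjacent pairs and $W_2^2\ge\beta$ on far pairs. Its Euclidean distortion is then at least $\sqrt{\beta/(10\alpha)}$.

Let $P_a$ be uniform on $\{\ell(-1)^{a+c}:c\in\Gamma\}$, and put $\rho=\ell\sqrt d$. By the dual distance, these laws are centred and share all moments of degree less than $m$. Adjacent laws have $W_2\le2\ell$. Far laws have supports at distance at least $2\ell\sqrt{d/10}>0.6\rho$.

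**Step 2 (Gaussian kernel).** Take $\ell=5$, which is admissible when $5\sqrt d\le r$. Convolution with $\gamma$ moves each law by at most $\sqrt d$, so we may take $\alpha=100$ and $\beta=d$. If $5\sqrt d>r$, use only $\lfloor r^2/25\rfloor$ coordinates; a common independent Gaussian factor does not change $W_2$. For bounded $r$ the claim is trivial.

**Step 3 (Laplace kernel, adjacent pairs).** Take $\ell=\min(1,r/\sqrt d)$ and $\mu_a=P_a*f_I$.

Fix $t>0$ and put $z=\rho^2/t$. Rescale $P_a,P_b$ by $t^{-1/2}$, and let $Q$ be the difference of the rescaled laws. By Jensen's inequality, their convolutions with $\gamma$ are at least $e^{-z/2}\gamma$. Moment matching gives

$$\int\frac{(Q*\gamma)^2}\gamma=\iint e^{\theta\cdot\theta'}dQ\,dQ\le4\sum_{n\ge m}\frac{z^n}{n!}\le4e^z(ez/m)^m.$$

By (2) and the Gaussian Poincaré inequality,

$$W_2^2(P_a*\gamma_t,P_b*\gamma_t)\le16t\,e^{3z/2}(ez/m)^m.$$

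For $t\ge100\ell^2$ we have $z/m\le10\ell^2/t\le1/10$. As $m\ge3$, the right side is then at most $16t(32\ell^2/t)^3$. For smaller $t$, adjacent pairs have squared distance at most $4\ell^2$. Convexity of $W_2^2$ under mixing gives

$$W_2^2(\mu_a,\mu_b)\le400\ell^4+\int_{100\ell^2}^\infty16t(32\ell^2/t)^3dt=C\ell^4.$$

**Step 4 (Laplace kernel, far pairs).** Let $U$ and $U^+$ be the neighbourhoods of $\operatorname{supp}P_a$ of radii $\rho/20$ and $\rho/10$. Write the noise as $\sqrt EZ$ with $E\sim\mathrm{Exp}(1)$. Then

$$\mu_a(U)\ge\mathbb P(E\le\ell^2/800)\,\mathbb P(|Z|^2\le2d)\ge\ell^2/3200.$$

Also $f_I(x)\le\int_0^\infty\gamma_t(x)\,dt=2|x|^{2-d}/(d(d-2)|B_1|)$. The set $U^+$ is at distance at least $\rho/2$ from $\operatorname{supp}P_b$, so

$$\mu_b(U^+)\le2^{d/2}\Big(\frac\rho{10}\Big)^d\frac{2(\rho/2)^{2-d}}{d(d-2)}=\Big(\frac{\sqrt2}5\Big)^d\frac{\ell^2}{2(d-2)}\le\frac{\ell^2}{6400}.$$

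Every coupling thus moves mass at least $\ell^2/6400$ a distance at least $\rho/20$. We may take $\beta=c\ell^4d$ and $\alpha=C\ell^4$. □

### C.2 PROOF OF THEOREM 5

**Step 1 (the high-dimensional limit).** Let $P,P'$ be supported in the ball of radius $r$ in $\mathbb R^k\subset\mathbb R^d$. Put $D(t)=W_2^2(P*\gamma_t,P'*\gamma_t)$, which is nonincreasing in $t$ and independent of $d$. We claim that

$$\lim_{d\to\infty}W_2^2(P*f_I,P'*f_I)=\int_0^\infty e^{-t}D(t)\,dt. \tag{11}$$

Convexity gives the upper bound. For the lower bound, take an optimal coupling $(X,Y)$ and split both vectors along $\mathbb R^k\times\mathbb R^{d-k}$. The pair $(X_1,|X_2|/\sqrt d)$ converges in law to $(\theta+\sqrt EZ,\sqrt E)$ with $\theta\sim P$, and similarly for $Y$. Moreover, $\mathbb E(|X_2|-|Y_2|)^2/d\le4r^2/d\to0$.

In any joint subsequential limit, the two copies of $E$ therefore coincide. Conditional on $E=t$, the limit couples $P*\gamma_t$ with $P'*\gamma_t$. Lower semicontinuity of the cost proves (11).

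**Step 2 (the embedding).** Fix $\delta\in(0,1/10)$. After an arbitrarily accurate approximation and a common dilation, the given laws $\nu_i$ are supported in $B_{\delta r}\subset\mathbb R^k$. Choose $b\in\mathbb R^k$ with $|b|=r$, and put

$$P_i=(1-\varepsilon)\delta_b+\varepsilon\nu_i,\qquad t_*=\frac{r^2}{2\log(1/\varepsilon)}.$$

Fix $i\ne j$ and let $W=W_2(\nu_i,\nu_j)$. For this pair, $D(t)\le\varepsilon W^2$ for all $t$. We now let $\varepsilon\to0$.

**Step 3 (small variances).** Take continuous optimal potentials on $V=B_{2\delta r}$, so that $\varphi(x)-\psi(y)\le|x-y|^2$ and $\int\varphi\,d\nu_i-\int\psi\,d\nu_j=W^2$. Normalise $\min\psi=0$, which gives $\varphi\le(4\delta r)^2$.

Extend $\varphi$ by zero. Extend $\psi$ by $(4\delta r)^2$ on $B_{6\delta r}\setminus V$, and by zero outside $B_{6\delta r}$. The dual constraint then holds on all of $\mathbb R^k$.

At $t_-=(1-7\delta)^2t_*$, the law $N(b,t_-I)$ gives $B_{6\delta r}$ mass at most $\exp(-(1-6\delta)^2r^2/(2t_-))=o(\varepsilon)$. Since $t_-\to0$, weak duality yields $D(t_-)\ge\varepsilon(W^2-o(1))$.

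**Step 4 (large variances).** Let $t_+=(1+\delta)^4t_*$ and $q=\gamma_{t_+}(\cdot-b)$. Move $\nu_i$ to $\nu_j$ along straight lines in unit time, and let $\varrho$ be an intermediate law convolved with $\gamma_{t_+}$. The full mixture has flux at most $r\varepsilon\varrho$ in magnitude, and density at least $q/2+\varepsilon\varrho$. Its kinetic energy is at most

$$r^2\int\frac{(\varepsilon\varrho)^2}{q/2+\varepsilon\varrho}\le2r^2\varepsilon^{1+\delta}\int\varrho^{1+\delta}q^{-\delta}\le2r^2\varepsilon^{1+\delta}\exp\Big(\frac{\delta(1+\delta)^3r^2}{2t_+}\Big).$$

The last step uses Jensen's inequality, a Gaussian integral, and $|\theta-b|\le(1+\delta)r$. By (F1), $D(t_+)\le2r^2\varepsilon^{1+\delta^2/(1+\delta)}=o(\varepsilon t_*)$.

**Step 5 (assemble).** Monotonicity of $D$ gives

$$(1-7\delta)^2-o(1)\le\frac1{\varepsilon t_*W^2}\int_0^\infty e^{-t}D(t)\,dt\le(1+\delta)^4+o(1).$$

There are finitely many pairs. Choose $\delta$ small, then $\varepsilon$ small, and finally $d$ large in (11). □

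## D PROOF OF PROPOSITION 2

Suppose such a norm exists. Apply Theorem 1, or the equivalence $N\asymp W_2$ of Section B, to the mixing laws $(1-\varepsilon)\delta_b+\varepsilon P_\pm$. Divide the squared distances by $\varepsilon^2$ and let $\varepsilon\to0$. With $Q=P_+-P_-$, we obtain $\|Q\|^2\asymp I_b(Q)$ uniformly in $b\in B_r$. For the two kernels respectively,

$$I_b(Q)=\int_0^1\!\!\iint e^{s(\theta-b)\cdot(\theta'-b)}dQ\,dQ\,\frac{ds}s,\qquad I_b(Q)=\frac12\int_0^\infty\!\!\int\frac{(H_t(Q*f_I))^2}{1+H_tf_I(\cdot-b)}\,dx\,dt.$$

To justify the limit, note that the rescaled integrands of $\mathcal J$ and $N^2$ converge pointwise and are at most $(1-\varepsilon)^{-1}$ times their limits. By homogeneity, $I_b(Q)\asymp I_0(Q)$ for every $Q$ of total mass zero.

**Gaussian kernel.** Take $Q$ and $b$ on the first axis, so that

$$I_b(Q)=\sum_{n\ge1}\frac1{n\,n!}\Big(\int(\theta-b)^ndQ\Big)^2.$$

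Let $Q$ be a divided difference of order $k$ whose nodes tend to zero. Then $I_0(Q)\to1/(k\,k!)$. The term $n=k+1$ gives $\liminf I_r(Q)\ge r^2/k!$. The ratio is at least $kr^2$ in the limit, and $k$ is arbitrary, a contradiction.

**Laplace kernel, $d\ge2$.** Fix a nonzero $\psi\in C_c^\infty(B_r)$ with $\int\psi=0$, and let $Q=T_I[\psi(\cdot/\delta)]$ for $\delta\le1$. Then $Q*f_I=\psi(\cdot/\delta)$, and

$$\delta^{-d-2}I_b(Q)=\frac12\int_0^\infty\!\!\int\frac{(H_t\psi(x))^2}{1+H_{\delta^2t}f_I(\delta x-b)}\,dx\,dt.$$

The numerator is integrable by Plancherel's theorem. As $\delta\to0$, dominated convergence gives a positive limit for $b\ne0$. For $b=0$ the limit is zero, because $f_I(x)\to\infty$ as $x\to0$. This is again a contradiction.

**Laplace kernel, $d=1$.** The densities are uniformly bounded, so $\omega\asymp1$. Section B gives $W_2\asymp\|g\|_{-1,1}$, which is the $L^2$ distance between the distribution functions. □
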